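# ON THE RECOVERY OF SYMMETRIC RESTRICTIONS FOR CLASSIFICATION ALGORITHMS FROM THEIR BASES

Claude

*Autonomous unpublished manuscript*

UDC 519.95+512.542

This note belongs to the algebraic theory of universal restrictions for classification algorithms. In [1] Rudakov expressed such restrictions by symmetric and functional categories and described their bases, that is, the sets of initial data from which the morphisms can produce any answer. He also determined when a functional category retains all the bases of the symmetric category attached to it (see also [2]). Here we consider the inverse problem: *to what extent is a permutation group determined by the bases of its symmetric category?*

A base is recognized by the triviality of a stabilizer, so the bases can depend only on the elements of prime order. We show that for a primitive, and more generally a quasiprimitive, group the bases determine these elements themselves, as permutations, with exactly two families of exceptions. These are the cyclic groups of prime degree $p\ge5$ and the groups $\mathrm{AGL}_1(2^d)$ with $2^d-1\ge7$ prime (Theorem 3). There are no exceptions among groups having a transitive normal subgroup that is a direct product of nonabelian simple groups (Theorem 2). Both results use the classification of finite simple groups. For transitive groups in general the bases do not determine even the order, and this remains so among groups generated by elements of prime order (Theorem 4). The functional categories give no further families of bases (Theorem 1).

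In the theory of permutation groups the bases correspond to *distinguishing partitions*. The least number of blocks of such a partition is known for primitive and quasiprimitive groups ([3], [4]). Recovery of a group has been studied from other data. Seress [3] showed that two distinct primitive groups of degree at least 11 with the same orbits on subsets are the alternating and symmetric groups; orbits on colourings are treated in [5]. The closest work is that of Cameron [6], who asked what is determined by the partitions into cycles of all the elements of a group. These determine the order, but by examples of O'Brien they do not determine the isomorphism type. The bases carry less information, and recovery from them does not seem to have been considered.

Let $S$ be the set of positions of a $q\times l$ matrix, with $n=ql\ge2$, and let $\sigma_0$ be the symmetric group of $S$, acting on the right. Let $\mathfrak C(A)$ be the space of such matrices over a set $A$ with $|A|>1$. For $G\le\sigma_0$ the *symmetric category* $\Sigma_G$ consists of the mappings between finite powers of these spaces that commute with $G$.

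A nonempty set $X\subseteq\mathfrak C(A)$ determines a partition $\pi(X)$ of $S$: two positions lie in one block if every matrix in $X$ has equal entries in them. Every partition arises in this way. Write $G_\pi$ for the subgroup of $G$ mapping each block of $\pi$ onto itself. By Theorem 1 of [1], $X$ is a base for $\Sigma_G$ if and only if $G_{\pi(X)}=1$.

**DEFINITION 1.** Two categories are *equivalent* if they have the same nonempty bases. We write $G\sim H$, and call the groups equivalent, if $\Sigma_G$ and $\Sigma_H$ are equivalent.

For a category and a subcategory of it, this is the $\Gamma$-completeness of [1]. No inclusion will be assumed here.

We begin with functional categories. A functional signature $\varphi$ assigns to each $x\in S$ a type $\lambda(x)$ and a linearly ordered set $S_x\subseteq S$ whose size depends only on the type. For $\lambda(x)=\lambda(y)$ let $\theta_{xy}\colon S_x\to S_y$ be the order-preserving bijection. In this notation admissibility ([1], Definition 5) means the following:

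- $x\in S_x$, and $S_z\subseteq S_x$ for $z\in S_x$;
- $\theta_{xy}$ preserves types and takes $x$ to $y$;
- the restriction of $\theta_{xy}$ to $S_z$, for $z\in S_x$, is $\theta_{zz'}$, where $z'=\theta_{xy}(z)$.

By Theorem 2 of [1], $X$ fails to be a base for the corresponding category exactly when there is a *bad pair*. By this we mean distinct $x,y$ of one type such that $z$ and $\theta_{xy}(z)$ lie in one block of $\pi(X)$ for every $z\in S_x$.

**THEOREM 1.** *Every functional category is equivalent to a symmetric category.*

**PROOF.** Put $K_x=\{z\mid S_z=S_x\}$. Since $\theta_{xy}$ preserves $|S_z|$, it maps $K_x$ onto $K_y$. Write $x\approx y$ if $\lambda(x)=\lambda(y)$ and $\theta_{xy}$ is the identity on $S_x\setminus K_x$. This is an equivalence relation, and $x\approx y$ implies $z\approx\theta_{xy}(z)$ for $z\in K_x$. Hence the sets $K_x$, ordered as in $S_x$, with the classes of $\approx$ as types, form an admissible signature $\varphi^*$.

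A bad pair for $\varphi^*$ is bad for $\varphi$. Conversely, take a bad pair $x,y$ for $\varphi$ with $|S_x|$ least. If $\theta_{xy}$ moved some $z\in S_x\setminus K_x$, then $z,\theta_{xy}(z)$ would be a bad pair with $|S_z|<|S_x|$. Thus $x\approx y$, and the pair is bad for $\varphi^*$. So $\varphi$ and $\varphi^*$ determine equivalent categories.

None of the sets $K_x$ properly contains another. By Theorem 4 of [1], the category of such a signature is a $\Gamma$-complete subcategory of a symmetric category. ∎

We turn to symmetric categories. Let $\Omega(G)$ be the subgroup generated by the elements of prime order in $G$. By Cauchy's theorem $G\sim\Omega(G)$, so the following definition asks for as much as is possible.

**DEFINITION 2.** A group $G\le\sigma_0$ is *recoverable* if $\Omega(H)=\Omega(G)$ for every $H\le\sigma_0$ with $H\sim G$.

The *cycle partition* of a permutation is the partition of $S$ into its orbits. Let $\mathscr P(G)$ be the set of cycle partitions of the elements of prime order in $G$.

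**LEMMA 1.** *$G\sim H$ if and only if $\mathscr P(G)=\mathscr P(H)$.*

**PROOF.** We have $G_\pi\ne1$ exactly when some member of $\mathscr P(G)$ refines $\pi$. It remains to reconstruct $\mathscr P(G)$ from the bases. These determine the *atoms*, that is, the finest partitions $\alpha$ with $G_\alpha\ne1$. The blocks of an atom $\alpha$ are the orbits of $G_\alpha$.

Let $\pi$ have nonsingleton blocks $B_1,\dots,B_k$, where $k\ge1$, all of prime size $p$. For $J\subseteq\{1,\dots,k\}$ let $\pi_J$ be the partition whose nonsingleton blocks are the $B_j$ with $j\in J$. Put $G_J=G_{\pi_J}$, and let $R_J$ be generated by the groups $G_\alpha$ for the atoms $\alpha$ refining $\pi_J$. The orbit partition of $R_J$ is the join of these atoms, so it is determined by the bases.

We claim that $p$ divides $|G_J|$ if and only if $R_J$ has an orbit of size $p$. Sufficiency is clear. For necessity take a minimal $I\subseteq J$ such that $p$ divides $|G_I|$. Then $G_I$ is transitive on each $B_i$ with $i\in I$. Its nontrivial normal subgroup $R_I\le R_J$ acts nontrivially on one of these blocks, and hence transitively, since $p$ is prime.

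A Sylow $p$-subgroup $E$ of $G_\pi$ can be identified with a subspace of $\mathbb F_p^k$. Since $G_J\trianglelefteq G_\pi$, the subspace $E_J=E\cap G_J$ of vectors supported in $J$ is a Sylow subgroup of $G_J$. By the claim, the bases determine which $E_J$ vanish. They therefore determine
$$\dim E_J=|J|-\max\{|I| : I\subseteq J,\ E_I=0\}.$$
Finally, $\pi\in\mathscr P(G)$ exactly when $E$ contains a vector with no zero coordinate. As in the critical theorem of Crapo and Rota [7], the number of these vectors is $\sum_J(-1)^{k-|J|}|E_J|$. ∎

**DEFINITION 3.** Two permutations of prime order are *twins* if they have the same cycle partition but generate different subgroups.

An involution has no twin. Given $G$, let $W(G)$ be the group of all permutations of $S$ that preserve the set $\mathscr P(G)$. Let $D(G)$ be generated by the elements of $W(G)$ that have cycle partition in $\mathscr P(G)$ and have no twin in $W(G)$. Lemma 1 gives
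$$D(G)\trianglelefteq W(G),\qquad D(G)\le\Omega(H)\le H\le W(G)\quad\text{for all }H\sim G.\tag{1}$$
Moreover, $D(G)$ contains all the involutions of $G$.

For twins $g,h$ of order $p$ we always write $P=\langle g,h\rangle$ and $u_a=hg^{-a}$, where $1\le a\le p-1$. All the $u_a$ differ from the identity. For a point $x$ moved by $g$ there is a unique exponent $a(x)$ in this range with $x^h=x^{g^{a(x)}}$, and the function $a(x)$ is not constant. Every point is fixed by some $u_a$. Writing $\operatorname{fpr}$ for the proportion of fixed points, we obtain
$$\sum_{a=1}^{p-1}\operatorname{fpr}(u_a)\ge1.\tag{2}$$

**LEMMA 2.** *For twins of order $p$, either $P$ is a nonabelian simple group, or $P$ contains an element $u$ of order $p$ with $\operatorname{fpr}(u)\ge1/(p-1)$.*

**PROOF.** On a nontrivial orbit $P$ induces a group of degree $p$ generated by $p$-cycles. A nontrivial normal subgroup of this group is transitive, so it contains all the Sylow $p$-subgroups. The induced group is therefore simple. Thus $P$ is a subdirect product of simple groups of order divisible by $p$, and hence a direct product of such groups.

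If $P$ is abelian, all the $u_a$ have order $p$, and (2) applies. Otherwise $P=P_1\times P_2$ with $P_1$ nonabelian simple. On an orbit where $P_1$ acts nontrivially it induces the same group as $P$, so $P_2$ acts trivially there. Thus $P_1$ and $P_2$ have disjoint supports. If $P_2\ne1$, one of them contains an element of order $p$ fixing at least half of the points. This suffices, since $p\ge3$. ∎

We shall use the Feit–Thompson theorem, the solvability of $\operatorname{Out}T$ for finite simple groups $T$, and Burnside's theorem that a nonsolvable transitive group of prime degree is 2-transitive. We also need the following four results.

**(A)** (The O'Nan–Scott theorem [8].) A primitive group $W$ that is not affine embeds in $L\wr\operatorname{Sym}(k)$, with $k\ge1$, in product action on $\Delta^k$. Here $|\Delta|\ge5$, and $L$ is primitive on $\Delta$ and of one of two kinds. Either $L$ is almost simple with socle $T$, and then $W$ has socle $T^k$; or $L$ is of diagonal type, with socle $T^m$, degree $|T|^{m-1}$ and semiregular simple factors. (For twisted wreath products one takes $L$ to be the holomorph of $T$.)

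**(B)** (Burness and Guralnick [9], Theorem 1 and Corollary 3.) Suppose that a primitive group $L$ contains an element $u$ of odd prime order $p$ with $\operatorname{fpr}(u)>1/p$. Then $L$ is neither affine nor of diagonal type. If $L$ is almost simple, its socle $T$ is alternating, or $\mathrm{PSL}_2(2^e)$ with $p=2^e-1$, or $\mathrm{Sp}_6(2)$. In particular, $p$ does not divide $|\operatorname{Out}T|$.

**(C)** (Li [10], Theorem 1.1.) An almost simple primitive group of degree $n$ with a regular noncyclic abelian subgroup of odd order contains $\operatorname{Alt}(n)$.

**(D)** (Itô; see [11], Chapter 14.) A finite solvable complex linear group of degree $m\le p-1$ has a normal Sylow $p$-subgroup, unless $m=p-1$ and $m$ is a power of 2.

**LEMMA 3.** *Suppose that a primitive group $W$ that is not affine contains twins $g,h$. Then the socle of $W$ is a minimal normal subgroup, and $g,h$ lie in one of its simple factors.*

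**PROOF.** Embed $W$ as in (A). We first show that $g$ does not permute the coordinates. Suppose that it has a cycle $Z$ of length $p$ on them. A coordinate in $Z$ is fixed by at most one $u_a$. Hence all but at most one of the $u_a$ move at least $(p+1)/2$ coordinates.

An element moving $t$ coordinates has $\operatorname{fpr}\le5^{-t/2}$, since a fixed point is determined by one entry from each cycle of coordinates. If every $u_a$ moves some coordinate, the sum in (2) is therefore at most
$$\tfrac15+(p-2)\,5^{-(p+1)/4}<1.$$
So some $u_b$ moves no coordinate, and each of the other $u_a$ permutes $Z$ cyclically. Choose $i$ and a point $\delta\in\Delta$ moved by the $i$th component of $u_b$. Among the points with $i$th entry $\delta$, none is fixed by $u_b$, and a proportion at most $5^{1-p}$ is fixed by each other $u_a$. Some point is then fixed by no $u_a$, a contradiction. The same argument applies to $h$.

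Thus $g=(g_1,\dots,g_k)$ and $h=(h_1,\dots,h_k)$. For each point $(\delta_i)$ there is one exponent $a$ with $\delta_i^{h_i}=\delta_i^{g_i^a}$ for all $i$. If two of the $g_i$ were nontrivial, varying the entries independently would show that $a(x)$ is constant. Hence $g$ and $h$ have a single nontrivial component, in the same place, and these components are twins in $L$. We now denote the components by $g,h$.

Suppose that $L$ is of diagonal type, with socle $N=T^m$. By Lemma 2 and (B), $P$ is nonabelian simple, so $p\ge5$. If $u$ fixes $x$ and $t\in N$, then
$$u\text{ fixes }x^t\iff t^ut^{-1}\in N_x.\tag{3}$$
If $P$ normalizes every factor of $N$, then $P\le N$ by the solvability of $\operatorname{Out}T$, and $p$ divides $|T|$. For each $u_a$ choose a factor $T_i$ that it does not centralize. By (3), $u_a$ fixes at most $|C_{T_i}(u_a)|\le|T|/p$ points in each orbit of $T_i$. Thus $\operatorname{fpr}(u_a)\le1/p$, contrary to (2).

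Otherwise $P$ permutes the factors faithfully, by even permutations. The nonempty fibres of $t\mapsto t^ut^{-1}$ are cosets of $C_N(u)$. By (3), an element $u$ with $c$ cycles on the factors therefore fixes at most $|C_N(u)|\le|T|^c$ points. For $1\ne u\in P$ we have $m-c\ge2$ and $\operatorname{fpr}(u)\le60^{1-(m-c)}$. As before, all but at most one of the $u_a$ move at least $(p+1)/2$ factors, and for these $m-c\ge(p+1)/4$. The sum in (2) is at most
$$\tfrac1{60}+(p-2)\,60^{1-(p+1)/4}<1,$$
again a contradiction.

Thus $L$ is almost simple, with socle $T$. By Lemma 2 and (B), either $P$ is perfect or $p$ does not divide $|\operatorname{Out}T|$. In both cases $P\le T$. Finally, the socle $T^k$ of $W$ is minimal normal, because its proper subproducts are intransitive. ∎

**LEMMA 4.** *Let a permutation group $W$ have a transitive normal subgroup $N$ that is a direct product of nonabelian simple groups. If $g,h\in W$ are twins, then $g$ induces a nonidentity inner automorphism of $N$.*

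**PROOF.** We use induction on the degree. Choose a system of at least two blocks, possibly singletons, on which $W$ acts primitively, and let $K$ be the kernel of this action. Write $N=N_1\times N_2$ with $N_2=N\cap K$. Then $N_1$ is normal in $W$, centralizes $K$, and is transitive on the blocks. Consequently an element of $K$ that fixes one block pointwise is the identity.

Suppose that $g\notin K$. On a block $B$ moved by $g$ the function $a(x)$ has a constant value $a(B)$, since the blocks $B^{g^a}$ are distinct. A block preserved by $g$ is preserved by $h$. So $g$ and $h$ have the same cycle partition on the blocks. The element $u_{a(B)}$ fixes $B$ pointwise, and therefore is not in $K$. It follows that $a(B)$ takes at least two values and that the images of $g,h$ in $W/K$ are twins.

The group $W/K$ is not affine, since it has a normal subgroup isomorphic to $N_1$. By Lemma 3 this subgroup is its socle and contains the image of $g$. Thus $g$ induces a nonidentity inner automorphism of $N_1$. Further, $[u_{a(B)},K]$ is a subgroup of $K$ fixing $B$ pointwise, so it is trivial. Using two values of $a(B)$, we find that $g$ centralizes $K$, and in particular $N_2$. This proves the assertion when $g\notin K$.

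Suppose that $g\in K$. Then $P\le K$, so $N_1$ centralizes $N_2P$. Since $N_1$ permutes the orbits of $N_2$ transitively, only the identity of $N_2P$ can fix such an orbit $Y$ pointwise. If $g$ moved $Y$, then $a(x)$ would be constant on $Y$, and some $u_a$ would fix $Y$ pointwise. Hence $g$, and with it $h$, preserves $Y$, and $N_2P$ acts faithfully on $Y$. By induction $g$ induces a nonidentity inner automorphism of $N_2$, while it centralizes $N_1$. ∎

**THEOREM 2.** *If $G\le\sigma_0$ has a transitive normal subgroup that is a direct product of nonabelian simple groups, then $G$ is recoverable.*

**PROOF.** Put $W=W(G)$ and $D=D(G)$. The given subgroup is generated by involutions, so it lies in $D$. It is therefore contained in the product $N$ of all nonabelian minimal normal subgroups of $D$. The group $N$ is transitive, and it is normal in $W$ by (1).

Let $H\sim G$, and let $h\in H$ have prime order $p$. If $h$ has no twin in $W$, then $h\in D$. Otherwise Lemma 4 gives $h=yc$ with $y\in N$ and $c\in C_W(N)$. Here $c\in H$ because $N\le H$, and $c^p=1$ because $N\cap C_W(N)=1$. By Lemma 4 again, $c$ has no twin in $W$. Thus $c\in D$, and so $h\in D$. We conclude that $\Omega(H)=D$ for every $H\sim G$, including $H=G$. ∎

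We pass to affine groups. An element $g\in\mathrm{GL}(V)$, where $V$ is a space over $\mathbb F_2$, will be called *special* if its order is a prime $2^e-1\ge7$ and $\dim V(g-1)=e$.

**LEMMA 5.** *Let $V$ be a finite vector space over a prime field $\mathbb F_r$, and let $g,h\in\mathrm{AGL}(V)$ be twins. Then $r=2$, the group $P$ is nonabelian simple, and $g$ is conjugate by a translation to a special element.*

**PROOF.** By Lemma 2 and (B), $P$ is nonabelian simple. So $p\ge5$, and $P$ is 2-transitive on each nontrivial orbit. Since $\operatorname{fpr}(u_a)\le1/r$, inequality (2) gives $r<p$. Hence $g$ has a fixed point, which we take as the origin. Then $P\le\mathrm{GL}(V)$ and $V=U\oplus C$, where $U=V(g-1)$ and $C$ is the fixed space of both $g$ and $h$.

Let $O$ be a nontrivial orbit of $P$. The differences of distinct vectors in $O$ form a single orbit $O'$, of size $p$. This set has odd size and is closed under negation, so $r=2$. Each $v\in O'$ is the difference of $p-1$ ordered pairs, that is, $|O\cap(O+v)|=p-1$. For distinct $v,v'\in O'$ the sets $O+v$ and $O+v'$ therefore meet, and so $v+v'\in O'$. Thus $O'\cup\{0\}$ is a subspace, and $p=2^e-1\ge7$.

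Every nonzero $w\in U$ has the form $vg-v$, so its orbit together with zero is a subspace $U_w$ of dimension $e$. If $U_w\ne U_{w'}$, these invariant subspaces meet in zero. Comparing components in $(w+w')h=(w+w')g^a$ then gives $a(w)=a(w')$. If there were two such subspaces, $a(w)$ would thus be constant on $U\setminus\{0\}$, and $h$ would be a power of $g$. Hence $\dim U=e$. ∎

**LEMMA 6.** *Let $G_0\le\mathrm{GL}_d(2)$ be irreducible, and let $D_0$ be generated by its elements of prime order that are not special. If a special element $g\in G_0$ lies outside $D_0$, then $G_0=\langle g\rangle$ and $|G_0|=2^d-1$.*

**PROOF.** Let $V=\mathbb F_2^d$, let $g$ have order $p=2^e-1$, and put $U=V(g-1)$.

A subgroup $E\cong C_p\times C_p$ of $G_0$ has two nontrivial irreducible summands in $V$ with distinct kernels, each of dimension at least $e$. The elements outside these kernels are not special, and they generate $E$. So $E\le D_0$, and $g$ lies in no such subgroup. It follows that $\langle g\rangle$ is central in any $p$-subgroup containing it, and is its only subgroup of order $p$. Since $D_0\trianglelefteq G_0$, the order of $D_0$ is prime to $p$.

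Next, *every subgroup $R\le G_0$ of odd order containing $g$ normalizes $\langle g\rangle$.* Indeed, for $y\in R$ the solvable group $M=\langle g,g^y\rangle$ acts faithfully on $U+Uy$ by Maschke's theorem. As $|M|$ is odd, this representation lifts to a faithful complex representation of degree at most $2e\le p-1$. The number $p-1=2^e-2$ is not a power of 2. By (D), $M$ is a $p$-group, and hence $\langle g^y\rangle=\langle g\rangle$.

For each prime $s$ dividing $|D_0|$ choose a $g$-invariant Sylow $s$-subgroup $R_s$ of $D_0$. For odd $s$ the preceding paragraph gives $[R_s,g]\le R_s\cap\langle g\rangle=1$. Thus $D_0=C_{D_0}(g)R_2$, where $R_2=1$ if $|D_0|$ is odd. It follows that $[D_0,\langle g\rangle]\le R_2$ is a normal 2-subgroup of $D_0$. The irreducible group $G_0$ has no nontrivial normal 2-subgroup, so neither has $D_0$. Hence $D_0$ centralizes $g$.

The group $\langle g\rangle$ is regular on $U\setminus\{0\}$, so its centralizer induces on $U$ a group of order $p$. Therefore $D_0$ fixes $U$ pointwise, and irreducibility gives $D_0=1$. In particular $|G_0|$ is odd, so $\langle g\rangle\trianglelefteq G_0$ and $U=V$.

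Now $d=e$ is prime, and $G_0$ lies in the normalizer $\Gamma\mathrm L_1(2^d)$ of $\langle g\rangle$, which has order $pd$. If $G_0\ne\langle g\rangle$, it contains the field automorphism $f$ of order $d$, for which $\dim V(f-1)=d-1$. This element is not special, since $d=2^{d-1}-1$ has no solution with $d\ge7$. This contradicts $D_0=1$. ∎

Recall that a permutation group is *quasiprimitive* if it is transitive and all its nontrivial normal subgroups are transitive. Every primitive group has this property.

**THEOREM 3.** *A quasiprimitive group $G$ of degree $n\ge2$ fails to be recoverable if and only if*

1. *$n\ge5$ is prime and $G$ is cyclic of order $n$, or*
2. *$n=2^d$, the number $2^d-1\ge7$ is prime, and $G=\mathrm{AGL}_1(2^d)$ in its natural action.*

*In these two cases every group equivalent to $G$ is conjugate to $G$ in $\sigma_0$.*

**PROOF.** If $G$ has a nonabelian minimal normal subgroup, Theorem 2 applies. Otherwise $G=V\rtimes G_0$ is primitive and affine, with $V=\mathbb F_r^d$ and $G_0$ irreducible, and every nontrivial normal subgroup of $G$ contains $V$.

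Suppose that $G_0=1$, so that $n=r$. By Lemma 1, the equivalent groups are those containing an $r$-cycle and having trivial point stabilizers. These are the groups generated by an $r$-cycle. They are all conjugate, and there is more than one exactly when $r\ge5$.

Now let $G_0\ne1$. Put $W=W(G)$, which is primitive, and $D=D(G)$. We show first that $D\ne1$.

If $D=1$, then $|G|$ is odd and every nonidentity translation has a twin in $W$. By Lemma 5, $W$ is not affine. By Lemma 3, each nonidentity translation lies in a simple factor of the socle of $W$. Since $V$ is a group, they all lie in the same factor $T$. As $V$ is its own centralizer in $\sigma_0$, there are no other factors. So $W$ is almost simple with socle $T\ge V$.

If $d\ge2$, then $W\ge\operatorname{Alt}(n)$ by (C), and $W$ is 3-transitive. Since $G_0\ne1$, some member of $\mathscr P(G)$ has a singleton block. By the invariance of $\mathscr P(G)$ under $W$, any two nonzero vectors then lie in one cycle of an element of $G_0$. Thus $G$ is 2-transitive, which is impossible for a group of odd order.

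If $d=1$, take a prime $s$ dividing $|G_0|$ and the subgroup $F\le G$ of order $rs$. The members of $\mathscr P(G)$ with blocks of size $s$ are precisely the orbit partitions $\alpha_x$ of the point stabilizers $F_x$, and $\{x\}$ is the only singleton of $\alpha_x$. Form a graph on the ordered pairs of distinct points: join $(x,y)$ to $(x,y')$, and $(y,x)$ to $(y',x)$, when $y,y'$ lie in one block of $\alpha_x$. This graph is invariant under $W$. Its components are the orbits of $F$ on pairs, since $F=\langle F_x,F_y\rangle$ for $x\ne y$. The kernel of the action of $W$ on the components contains $V$, and hence $T$. An involution in $T$ interchanges some two points $x,y$. Then $(x,y)$ and $(y,x)$ lie in one orbit of $F$, which is impossible since $|F|$ is odd.

Thus $D\ne1$. A minimal normal subgroup of $W$ contained in $D$ is normal in $G$, and so has $V$ as a normal subgroup. It is therefore abelian and equal to $V$. Hence $V\le D$ and $W\le\mathrm{AGL}(V)$. By Lemmas 5 and 6, either $\Omega(G)=D$ or we are in case 2.

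Suppose that $\Omega(G)=D$. Let $H\sim G$, and let $h\in H$ have prime order. Take $g\in G$ with the same cycle partition, so that $g\in D$. Either $h\in\langle g\rangle$, or by Lemma 5 the group $\langle g,h\rangle$ is simple. In the latter case it meets the normal subgroup $D$ nontrivially and so lies in $D$. Thus $\Omega(H)=D$, and $G$ is recoverable.

In case 2 we have $G=\Omega(G)$. The set $\mathscr P(G)$ consists of the cycle partitions of the nonidentity translations and the partitions $\{\{x\},S\setminus\{x\}\}$. Hence all conjugates of $G$ under $\mathrm{GL}_d(2)$ are equivalent to $G$. They are not all equal, since $\mathrm{GL}_d(2)$ is simple. So $G$ is not recoverable. If $H\sim G$, then $V\le H\le\mathrm{AGL}(V)$, and Lemma 1 shows that the stabilizer $H_0$ is regular on the nonzero vectors. Thus $H_0$ and $G_0$ are Sylow $(2^d-1)$-subgroups of $\mathrm{GL}_d(2)$, and $H$ is conjugate to $G$. ∎

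**REMARK.** The cycle partitions of all the elements of a group determine the orbits of every pointwise stabilizer, and hence the order. Consequently a quasiprimitive group generated by elements of prime order, outside cases 1 and 2, is the only permutation group with its set of cycle partitions. For these groups this answers the question of [6] mentioned above.

Finally, we show that transitivity alone does not suffice for recovery, even up to isomorphism.

**THEOREM 4.** *For every prime $p\ge7$ and every $m\ge1$ there are pairwise equivalent transitive solvable groups $H_0,\dots,H_m$ on some finite set, each generated by elements of prime order, such that $|H_j|=p^j|H_0|$.*

**PROOF.** The *weight* of a vector is the number of its nonzero coordinates. For $c\in\mathbb F_p^5$ put $\partial c=(c_i-c_k)_{i<k}$ and $\mu c=(c_1,2c_2,\dots,5c_5)$. The weight of $\partial c$ is 0 if $c$ is constant, 4 if exactly four of its coordinates are equal, and at least 6 otherwise. The subspaces
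$$\Lambda=\{(\partial c,\partial c)\},\qquad\Lambda'=\{(\partial c,\partial\mu c)\}$$
of $\mathbb F_p^{20}$ have dimensions 4 and 5.

In each of them the vectors of weight at most 8 are exactly those obtained by taking $c$ to be a multiple of a unit vector. For $\Lambda$ this is clear. For $\Lambda'$ let $c\ne0$ give such a vector. Neither $c$ nor $\mu c$ is constant, since then the other would have distinct coordinates and the weight would be 10. So each has four equal coordinates. For two indices $i\ne k$ common to these quadruples we have $c_i=c_k$ and $ic_i=kc_k$. Hence four coordinates of $c$ vanish.

Let $\Lambda_j\le Z=\mathbb F_p^{20m}$ be the direct sum of $j$ copies of $\Lambda'$ and $m-j$ copies of $\Lambda$. It has dimension $4m+j$ and least nonzero weight 8. It is spanned by its vectors of weight 8, and the family of supports of these vectors does not depend on $j$.

The group $Y=C_p\wr C_p$ has a surjective homomorphism $\eta\colon(f,t)\mapsto(\sum_i f_i,t)$ onto $\mathbb F_p^2$. Here $y^p=1$ exactly when $\eta(y)$ has a zero coordinate. Let $K$ be the group of tuples
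$$\kappa=\bigl(z,(y_{ik})_{i<k}\bigr),\qquad z\in Z,\quad y_{ik}\in Y,\quad\eta(y_{ik})=(z_i,z_k),$$
and write $\bar\kappa=z$. The homomorphism $\kappa\mapsto\bar\kappa$ maps $K$ onto $Z$, and
$$\kappa^p=1\iff\bar\kappa\text{ has weight at most }1.\tag{4}$$

Let $K$ and $R=C_2^3$ act regularly, and let $K\wr R$ act imprimitively on $8|K|$ points. Define a homomorphism $\nu\colon K\wr R\to Z$ by $\nu((\kappa_1,\dots,\kappa_8)\rho)=\sum_i\bar\kappa_i$, and put $H_j=\nu^{-1}(\Lambda_j)$. These groups are solvable and have the required orders. They are transitive, since $\ker\nu$ contains $R$ and all the elements $(\kappa,\kappa^{-1},1,\dots,1)$.

The kernel of $\nu$ is generated by $R$, the tuples with all $\bar\kappa_i=0$, and the tuples with just two nonidentity entries $\kappa,\kappa^{-1}$, where $\bar\kappa$ has weight 1. By (4) it is generated by elements of prime order. Also by (4), every vector of weight 8 is the image under $\nu$ of an element of order $p$. Hence $H_j=\Omega(H_j)$.

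Let $g\in H_j$ have prime order. If $g\in\ker\nu$, it lies in all our groups. Otherwise $g$ has order $p$, and so $g=(\kappa_1,\dots,\kappa_8)$ with each $\bar\kappa_i$ of weight at most 1. Since $\nu(g)$ has weight at least 8, the $\bar\kappa_i$ are nonzero and have distinct supports. Any $\Lambda_{j'}$ contains a vector with the same support as $\nu(g)$, and this vector has the form $\sum_i a_i\bar\kappa_i$ with all $a_i\ne0$. The element $(\kappa_1^{a_1},\dots,\kappa_8^{a_8})$ lies in $H_{j'}$ and has the same cycle partition as $g$. By Lemma 1 all the groups $H_j$ are equivalent. ∎

## BIBLIOGRAPHY

1. K. V. Rudakov, *On symmetric and functional restrictions for classification algorithms*, Dokl. Akad. Nauk SSSR **297** (1987), 43–46; English transl. in Soviet Math. Dokl. **36** (1988), 428–431.
2. D. N. Zorin, *Relationship between homogeneity and independence constraints for classification algorithms*, Cybernetics (1991).
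3. Á. Seress, *Primitive groups with no regular orbits on the set of subsets*, Bull. London Math. Soc. **29** (1997), 697–704.
4. A. Devillers, S. Harper and L. Morgan, *The distinguishing number of quasiprimitive and semiprimitive groups*, arXiv:1808.08705.
5. E. K. Horváth, G. Makay, R. Pöschel and T. Waldhauser, *Invariance groups of finite functions and orbit equivalence of permutation groups*, arXiv:1210.1015.
6. P. J. Cameron, *Partitions and permutations*, Discrete Math. **291** (2005), 45–54.
7. H. H. Crapo and G.-C. Rota, *On the foundations of combinatorial theory: Combinatorial geometries*, MIT Press, Cambridge, Mass., 1970.
8. M. W. Liebeck, C. E. Praeger and J. Saxl, *On the O'Nan–Scott theorem for finite primitive permutation groups*, J. Austral. Math. Soc. **44** (1988), 389–396.
9. T. C. Burness and R. M. Guralnick, *Fixed point ratios for finite primitive groups and applications*, Adv. Math. **411** (2022); arXiv:2112.03967.
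10. C. H. Li, *The finite primitive permutation groups containing an abelian regular subgroup*, Proc. London Math. Soc. **87** (2003), 725–747.
11. I. M. Isaacs, *Character theory of finite groups*, Academic Press, New York, 1976.
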